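# Rounds versus Reward Evaluations in Learning GFlowNets with Log-Linear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) are expected to generalize from few reward evaluations, and distributed training is expected to gather those evaluations in parallel. We determine how far both expectations can hold at once. Consider bit strings of length $H$ and a target realized by an autoregressive policy whose logits are degree-five polynomials. Suppose that log-rewards are observed with unit Gaussian noise in $K$ adaptive rounds. For $K\le H^{1-\alpha}$ with fixed $\alpha>0$, we prove that the minimax number of evaluations for constant total variation error is

$$\exp\Theta\Big(\sqrt{H\log H/K}\Big).$$

Polynomially many evaluations suffice with $O(H/\log H)$ rounds and require $\Omega(H\log\log H/\log^2H)$ rounds. For a single round, the lower bound holds already for affine logits. We also prove a tight trade-off for deterministic, approximately realizable rewards, over a range of approximation errors and for sufficiently large constant degree. The lower bounds allow arbitrary queries and unlimited computation. The matching algorithm applies to every log-linear policy class on a graded state graph and needs no coverage assumption.

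## 1 Introduction

A GFlowNet (Bengio et al., 2021) learns to sample objects in proportion to a reward after seeing a tiny fraction of them. Da Silva et al. (2025) studied this ability with PAC-Bayesian bounds for trajectories drawn independently from a fixed exploration policy. Their bounds deteriorate with the trajectory length. This led them to Subgraph Asynchronous Learning (SAL), which trains pieces of the flow network in parallel, and to a recursive variant that passes estimated flows from deeper layers to shallower ones. They left adaptive exploration to future work.

A deteriorating upper bound does not show that long trajectories are an obstacle, nor does it say how much parallelism can help. Later convergence guarantees assume that the training distribution has good coverage (Hu et al., 2026), which leaves open the cost of finding such a distribution. We therefore ask: *if the policy class can represent the target, how many reward evaluations does learning take, and how many of them can be made in parallel?*

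We answer this question in the worst case for log-linear policies, that is, softmax layers over known features. The governing quantity is the number of steps per adaptive round, $H/K$. For polynomial logits of a fixed degree at least five and noisy log-rewards, the sample complexity is polynomial when $H/K$ is logarithmic, and superpolynomial once $H/K$ exceeds $\log^2H$. Thus no distributed scheme with a polynomial budget can reduce the sequential depth of training much below the trajectory length.

Our contributions are the following.

1. We prove a lower bound for all $K$-round learners of policies with low-degree logits, under Gaussian noise or a small deterministic misspecification (Section 4).
2. We show that every fixed exploration distribution admits a realizable target and a model with almost zero population loss and almost maximal sampling error (Section 4).
3. We give a $K$-round algorithm, related to recursive SAL, for general log-linear policies on graded state graphs (Section 5).
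4. We show that the two bounds match up to constants in the exponent in the regimes stated in Section 3.

Section 2 fixes the model. Related work and all proofs are in the supplement.

## 2 Preliminaries

**State graphs.** A state graph is a finite DAG with source $s_o$ whose sinks form the set $\mathcal X$ of terminal states. We assume that it is *graded*: all paths from $s_o$ to a state have the same length, called its depth. Sequence, set and hypergrid environments are graded. Depths are at most $H$ and out-degrees at most $A\ge2$. We fix a positive backward policy $p_B$. A reward $R:\mathcal X\to(0,\infty)$ defines the target $\pi\propto R$.

**Log-linear policies.** Given features $\phi(s,s')\in\mathbb R^d$ and $\theta=(\theta_0,\dots,\theta_{H-1})$, let

$$p_\theta(s'|s)\propto\exp\langle\theta_t,\phi(s,s')\rangle\qquad\text{for $s$ of depth $t$.}$$

No norm bounds are imposed. We call $R$ *$\eta$-realizable* if some $\theta$ and $Z>0$ satisfy trajectory balance (TB; Malkin et al., 2022) up to $\eta$:

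$$\left|\log\frac{R(x)\,p_B(\tau|x)}{Z\,p_\theta(\tau)}\right|\le\eta\quad\text{for every complete trajectory $\tau$, with endpoint $x$.}\tag{1}$$

**Polynomial logits.** For $W\le H$, the class $\mathcal P(D,W)$ generates $x\in\{\pm1\}^H$ from left to right with

$$p(x_t|x_{<t})=\frac{e^{x_tz_t}}{2\cosh z_t},$$

where $z_t$ is a polynomial of degree at most $D$ in the preceding $W$ bits. This class is log-linear with $A=2$, $p_B\equiv1$ and $d\le(W+1)^D$.

**Oracles.** The *noisy oracle* serves a $0$-realizable reward and answers a query $x$ with $\log R(x)$ plus independent $\mathcal N(0,1)$ noise. The *deterministic oracle* serves an $\eta$-realizable reward and returns $\log R(x)$ exactly.

**Learners.** A *$(K,N)$-learner* knows the graph, the features, $p_B$ and $\eta$. It submits $K$ batches of terminal states, at most $N$ in total. Each batch may depend on internal randomness and on the answers to earlier batches. It then outputs any distribution $\hat p$ on $\mathcal X$. Throughout, $1\le K\le H$ and

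$$h=\lceil H/K\rceil.$$

Sampling from a fixed, reward-independent exploration policy has $K=1$. On-policy training for $K$ gradient steps uses $K$ rounds, whatever the batch size. SAL with $K_1$ steps per leaf and $K_2$ steps at the root uses at most $K_1+K_2$ rounds, whatever the number of leaves.

## 3 Overview of our results

**Noisy rewards.** Let $N_K$ be the least $N\ge1$ such that some $(K,N)$-learner with the noisy oracle has $\mathbb E\,\mathrm{TV}(\hat p,\pi)\le1/4$ for every reward that is $0$-realizable in $\mathcal P(D,W)$.

**Theorem 3.1** (Rounds versus evaluations). *Fix $D\ge5$. There are $c,C>0$ such that, whenever $h\le W\le H$,*

$$c\sqrt{h\log h}-\log(20H)\ \le\ \log N_K\ \le\ C\sqrt{h\log(2W)}+C\log(2H).\tag{2}$$

*Consequently, as $H\to\infty$:*

1. *If $W=H$ and $K\le H^{1-\alpha}$ for a fixed $\alpha>0$, then $\log N_K=\Theta(\sqrt{H\log H/K})$.*
2. *If $W=H$, polynomially many evaluations require $\Omega(H\log\log H/\log^2H)$ rounds, and $O(H/\log H)$ rounds suffice.*
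3. *If $W=\lceil\log^3H\rceil$, then $\Theta(H\log\log H/\log^2H)$ rounds are necessary and sufficient for polynomially many evaluations.*

*The constants in items 2 and 3 depend on the exponent of the polynomial budget.*

**Deterministic rewards.** Define $N_{K,\eta}$ in the same way, for the deterministic oracle and $\eta$-realizable rewards.

**Theorem 3.2** (Rounds, evaluations and precision). *Fix $\alpha\in(0,1/2)$ and an integer $D>2/\alpha$. Let $W=H$, $K\le H^{1-\alpha}$ and $h^\alpha\le\log(1/\eta)\le h^{1-\alpha}$. As $H\to\infty$,*

$$K\cdot\log\frac1\eta\cdot\log N_{K,\eta}=\Theta(H\log H).$$

**Where the rate comes from.** With $N$ evaluations, a learner can enumerate subtrees of depth about $\log N$. Passing a flow estimate through such a subtree multiplies its error by a polynomial factor. At precision $\eta$, one round can therefore cover about $\log N\cdot\log(1/\eta)/\log H$ layers. A new round removes the accumulated error, because suitably weighted continuations of the learned policy estimate flows with only second-order error. Under noise, precision is obtained by repetition, so $\log(1/\eta)\asymp\log N$. The lower bound shows that no learner improves on this accounting.

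## 4 When does parallel exploration fail?

**Theorem 4.1** (Lower bound). *For each integer $D\ge3$ there is $C_D$ with the following property. Let $m\ge2$ be an integer, let $\eta\in(0,1]$, and suppose that*

$$\min\{h,W\}\ge C_D\left(m^{D/(D-2)}+\frac{m\log(2H/\eta)}{\log m}\right).\tag{3}$$

*Then, for the class $\mathcal P(D,W)$, the worst-case value of $\mathbb E\,\mathrm{TV}(\hat p,\pi)$ of every $(K,N)$-learner is at least*

- *$1-\eta-(2HN+1)e^{-m}$ with the deterministic oracle;*
- *$1-(N+1)\eta-(2HN+1)e^{-m}$ with the noisy oracle.*

*For $K=1$, the same holds with $D=1$ and with $m^{D/(D-2)}$ replaced by $m$.*

The hard target is a single distribution, known to the learner up to a secret sign flip of each bit. The string is divided into stages. On typical strings, the log-probability of each stage cancels the contribution left by its predecessor. The reward then reveals only the last stage whose signs are still unknown.

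The cancellation must be exponentially accurate. What a stage leaves behind must also have no greater degree or range than what it cancelled, so that the construction can be iterated. The next two lemmas provide these properties.

**A feedback rule.** Put $n=8m+1$ and $\kappa=4m+1$. For $y\in\{\pm1\}^n$, let $a_0=\nu_0=0$, $a_i=(1-y_i)/2$ and $\nu_i=a_1+\dots+a_i$. Define

$$T_i(y)=\kappa-2\nu_{i-1}+2n(1-a_{i-1}),\qquad Q(y)=\sum_{i=1}^n(y_i-1)T_i(y)-2(\nu_{n-1}-2m)^2.$$

Here $T_i$ is affine in $y_{<i}$ and $Q$ is quadratic. The sign of $T_i$ is positive until more than $2m$ minus signs have appeared, and afterwards it copies the previous bit. Call $y$ *balanced* if its first $8m$ entries include at least $2m$ of each sign.

**Lemma 4.2.** *We always have $1\le|T_i(y)|\le3n$. If $y$ is balanced, then*

$$\sum_{i}(y_i-\operatorname{sign}T_i)=y_n-\kappa,\qquad\sum_i(y_iT_i-|T_i|)=Q(y),\qquad|Q(y)|\le6n^2.$$

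The first identity will shrink a signal by a factor $\kappa$ in $O(m)$ steps. The second shows that the thresholds leave only a quadratic polynomial behind.

**A cancelling stage.** Set

$$r=D-2,\qquad b=\log\frac{2H}\eta,\qquad\gamma=\min\Big\{\frac1{6r},(400m)^{-1/r}\Big\},\qquad n_1=\Big\lceil\frac{2m}{\gamma^2}\Big\rceil.$$

Let $L$ be the least positive integer for which $U:=b(n_1+18n^2L)$ satisfies $\kappa^{-L}U\le e^{-b}$. A *stage* receives a real input $u$ and generates $w=rn_1+Ln$ bits, as follows.

1. It first generates $r$ *averaging blocks* of length $n_1$. Let $\xi_j$ be the mean of block $j$, and put $u_0=u$ and $u_j=u_{j-1}\xi_j$. Every bit of block $j$ has logit $(2U+u_{j-1})/n_1$.
2. It then generates $L$ *feedback blocks* $y^{(1)},\dots,y^{(L)}$ of length $n$. Let $\chi_0=1$, let $\chi_j$ be the last bit of $y^{(j)}$, and put $\Lambda_j=\kappa^{-j}\gamma^rU+b$. Bit $i$ of block $j$ has logit
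$$\chi_{j-1}\Lambda_j\,T_i\big(\chi_{j-1}y^{(j)}\big)+\kappa^{-j}u_r.$$

Write $P(y|u)$ for the resulting distribution. Call $y$ *typical* if $|\xi_j|\le\gamma$ for all $j$ and all feedback blocks are balanced. Define

$$G(y)=2U\sum_{j=1}^r\xi_j+\sum_{j=1}^L\Lambda_j\,Q\big(\chi_{j-1}y^{(j)}\big).$$

**Lemma 4.3** (Cancellation). *The function $G$ has degree at most two and does not depend on $u$. If $u$ is a quadratic polynomial in earlier bits, all logits of the stage have degree at most $D$. If $|u|\le U$ and $y$ is typical, then $|G(y)|\le U$ and*

$$\big|u+\log P(y|u)-G(y)+2rU\big|\le e^{-b}+we^{-2b}.\tag{4}$$

**Consequences for certificates.** Da Silva et al. (2025) exhibit one exploration policy under which generalization fails. Our construction gives a failure for every fixed exploration policy. It also covers the risk that they certify, flow consistency in subgraphs (FCS). This is the expected TV distance between model and target after both are renormalized on a batch of $B$ independent exploration samples.

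**Corollary 4.4.** *There is $c>0$ such that the following holds for all large $H$, with $\delta_H=e^{-c\sqrt{H\log H}}$. For every distribution $p_E$ on $\{\pm1\}^H$, there are $p,p'\in\mathcal P(1,H)$ with $\mathrm{TV}(p,p')\ge1-\delta_H$ and*

$$\mathbb E_{x\sim p_E}\Big[\log^2\frac{p'(x)}{p(x)}\Big]\le\delta_H.$$

*Thus, for the reward $R=p$, the model $p'$ with $Z=1$ has population TB loss at most $\delta_H$. Its FCS under $p_E$ is at most $B\delta_H$.*

This is consistent with their bounds, which control the risk under $p_E$. It shows that no reward-independent choice of $p_E$ makes an inverse-polynomial value of that risk imply accurate sampling, for polynomial $B$.

## 5 Divide and conquer in few rounds

Like recursive SAL, our algorithm moves from deep layers to shallow ones and uses estimated flows as rewards. It examines only a few subgraphs at each depth and extrapolates through the features.

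**Probes.** Let $\Psi_t$ be the set of differences $\phi(s,s')-\phi(s,s'')$, where $s$ has depth $t$ and $s',s''$ are children of $s$. Choose from $\Psi_t$ a basis of its span with maximum volume. For each basis vector, fix a corresponding triple $(s,s',s'')$ and a path $\omega$ from $s_o$ to $s$. The paths $\omega s'$ and $\omega s''$ are *probes for $t$*.

**Cubatures.** Suppose that $\hat\theta_t$ has been chosen for all $t\ge t^\star$, and let $s$ have depth $t^\star$. For a continuation $\sigma$ from $s$ to a terminal state, let $g(\sigma)\in\mathbb R^{dH}$ be the gradient of $\log p_\theta(\sigma|s)$ at $\hat\theta$. It has mean zero under $p_{\hat\theta}(\cdot|s)$. Carathéodory's theorem gives at most $dH+1$ continuations $\sigma_i$ and convex weights $\mu_i$ with

$$\textstyle\sum_i\mu_i\,g(\sigma_i)=0.\tag{5}$$

We call this a *cubature* at $s$. At a terminal state, the cubature is the empty continuation.

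**Algorithm 1** (Layerwise flow probing, with an integer parameter $m\ge1$). For each positive $t^\star\in\{H,H-h,H-2h,\dots\}$, in that order, use one round to handle the depths $\max\{0,t^\star-h\}\le t<t^\star$.

1. The *frontier* of a probe for $t$ consists of all its extensions to depth $\min\{t+m,t^\star\}$, stopping early at terminal states. Extend each frontier path $\omega'$ arbitrarily to depth $t^\star$ or to a terminal state. Call the result its *anchor* $\omega''$.
2. Take a cubature at the last state $s$ of each anchor, and query the endpoints of all $\omega''\sigma_i$ in one batch. Let $Y(\tau)$ be the answer plus $\log p_B(\tau|x)$, and set
$$\hat V(\omega'')=\textstyle\sum_i\mu_i\big[Y(\omega''\sigma_i)-\log p_{\hat\theta}(\sigma_i|s)\big].$$
3. Process $t$ in decreasing order. For each frontier path of a probe for $t$, set $\hat V(\omega')=\hat V(\omega'')-\log p_{\hat\theta}(\omega''|\omega')$. Assign each probe the log-sum-exp of these values over its frontier. Choose $\hat\theta_t$ so that, for every basis vector,
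$$\langle\hat\theta_t,\phi(s,s')-\phi(s,s'')\rangle=\hat V(\omega s')-\hat V(\omega s'').$$

Return the terminal distribution $\hat p$ of $p_{\hat\theta}$.

**Theorem 5.1** (Upper bound). *Consider any graded state graph and any features in $\mathbb R^d$. For $\varepsilon\in(0,1)$, put*

$$\Gamma=(4dh)^{\lceil h/m\rceil},\qquad\eta=\frac{\varepsilon}{2H\Gamma^2},\qquad N_0=2d^2H^2A^m.$$

*Algorithm 1 uses at most $K$ rounds and $N_0$ queries. With the deterministic oracle and any $\eta$-realizable reward,*

$$\max_{x\in\mathcal X}|\log\hat p(x)-\log\pi(x)|\le\varepsilon,$$

*and hence $\mathrm{TV}(\hat p,\pi)\le\varepsilon$. With the noisy oracle, averaging $\lceil2\eta^{-2}\log(2N_0/\varepsilon)\rceil$ repetitions of each query gives the same conclusion with probability at least $1-\varepsilon$.*

With $K=H$ and $m=1$, the algorithm makes polynomially many queries and tolerates misspecification $\varepsilon/(32d^2H)$. With $K=m=1$, it learns exactly realizable, exactly observed rewards from one polynomial batch. Some noise or misspecification is therefore necessary in Theorem 4.1.

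## 6 Conclusions

**Discussion.** For log-linear policies, realizability suffices for generalization to the whole state space from polynomially many reward evaluations. Long trajectories impose a worst-case cost in sequential depth. In the regime of Theorem 3.1(1), dividing the number of rounds by $k$ multiplies the logarithm of the required budget by a factor of order $\sqrt k$.

**Limitations and future work.** The lower bounds are worst-case and do not conflict with the empirical gains of SAL. Their logits are polynomially large in $m$ and $\log(H/\eta)$, so they say nothing about logits bounded by a constant. For many rounds, we do not know whether the same rate holds with affine logits. The upper bound counts queries, and finding maximum-volume bases for arbitrary features may be computationally hard. Learned features are outside its scope.

# Supplementary Material

## A Background and related works

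**GFlowNets.** Hu et al. (2026) prove convergence of the terminal distribution under uniform coverage and regularity assumptions. Brunswic (2026) relates training rates to the mixing of a frozen backward chain. Da Silva et al. (2026) and Younis et al. (2026) develop mixtures of GFlowNets that support parallel training. We know of no earlier matching bounds on rounds and reward evaluations for these models.

**Reinforcement learning.** The closest positive result is due to Foster et al. (2025). They learn KL-regularized policies efficiently with resets when the optimal regularized value function is linear. Polynomial learnability under unrestricted adaptivity should be credited to them, as should the use of regularization to contain errors in backward induction. Theorem 5.1 adds the dependence on an arbitrary budget of rounds. Exact linear structure in deterministic systems was exploited by Du et al. (2020).

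On the negative side, Zanette (2021) separates batch from online RL, and Johnson et al. (2024) show that sample efficiency can require $\Omega(\log\log d)$ batches. Both study discounted MDPs with linear values, in which the dynamics or the target policy are hidden. Here the graph and features are known, and there are two actions.

**Parallel sampling.** Round lower bounds are known for counting oracles (Anari et al., 2024), log-concave targets (Zhou et al., 2024; Dogariu, 2026) and diffusion scores (Kou and Wang, 2026). For unrestricted rewards, a nearly linear bound is easy: reward the length of the prefix that agrees with a secret string. The corresponding policy switches itself off after the first wrong bit, which low-degree logits cannot do. Lemma 4.3 replaces this switch by cancellation, and leads to a different rate.

**Borrowed techniques.** Revealing one hidden block per round goes back to Karp et al. (1988) and Nemirovski (1994). Geometric attenuation of a signal along the horizon appears in Weisz et al. (2021). Our feedback rule is in the spirit of sigma-delta modulation. Maximum-volume bases are the barycentric spanners of Awerbuch and Kleinberg (2008), and Carathéodory reduction is standard in cubature (Litterer and Lyons, 2012).

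## B Proofs

### B.1 Proof of Lemma 4.2

Each $T_i$ is an odd integer in $[-2n,3n]$. It is negative exactly when $a_{i-1}=1$ and $\nu_{i-1}>2m$.

Let $y$ be balanced and put $k=\nu_{n-1}-2m\ge0$. Over the indices $i\le n$ with $a_{i-1}=1$, the count $\nu_{i-1}$ takes each of the values $1,\dots,\nu_{n-1}$ once. The negative $T_i$ are therefore $-1,-3,\dots,-(2k-1)$. It follows that

$$\sum_i(y_i-\operatorname{sign}T_i)=(n-2\nu_n)-(n-2k)=-2a_n-4m=y_n-\kappa.$$

It also follows that $\sum_i|T_i|=\sum_iT_i+2k^2$, which gives the second identity. Each term $y_iT_i-|T_i|$ has magnitude at most $6n$, so $|Q(y)|\le6n^2$. ∎

### B.2 Proof of Lemma 4.3

*Degrees.* For $\chi\in\{\pm1\}$, the relation $\chi^2=1$ shows that $\chi T_i(\chi y)$ is affine in $(\chi,y)$ and that $Q(\chi y)$ has degree at most two. So $G$ has degree at most two, and it does not involve $u$. If $u$ is quadratic, each $u_j$ has degree at most $2+r=D$, and so does each logit.

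*Saturation.* A bit $y_i$ with logit $z_i$ has log-probability

$$y_iz_i-|z_i|-\log(1+e^{-2|z_i|}).$$

Call the sum of $y_iz_i-|z_i|$ over a block its *weight*. Suppose that $|u|\le U$ and $y$ is typical. We check below that every $|z_i|\ge b$. The total weight then differs from $\log P(y|u)$ by at most $we^{-2b}$.

*Averaging blocks.* We have $|u_j|\le\gamma^jU$, so the logits are at least $U/n_1\ge b$. Block $j$ has weight

$$(2U+u_{j-1})(\xi_j-1)=2U\xi_j-2U+u_j-u_{j-1}.\tag{6}$$

*Feedback blocks.* In block $j$, put $y'=\chi_{j-1}y^{(j)}$ and

$$z_i'=\chi_{j-1}z_i=\Lambda_jT_i(y')+\kappa^{-j}\chi_{j-1}u_r.$$

The second term has magnitude at most $\Lambda_j-b$, while $|T_i|\ge1$. Hence $|z_i'|\ge b$ and $\operatorname{sign}z_i'=\operatorname{sign}T_i(y')$. The word $y'$ is balanced. By Lemma 4.2, the weight $\sum_i(y_i'z_i'-|z_i'|)$ equals

$$\Lambda_jQ(y')+\kappa^{-j}\chi_{j-1}u_r(y_n'-\kappa)=\Lambda_jQ(y')+\kappa^{-j}\chi_ju_r-\kappa^{-(j-1)}\chi_{j-1}u_r.\tag{7}$$

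Summing (6) and (7) over the blocks gives the total weight

$$G(y)-2rU-u+\kappa^{-L}\chi_Lu_r.$$

The last term has magnitude at most $\kappa^{-L}U\le e^{-b}$. This proves (4).

*Range.* Using $n\le9m$ and $\sum_{j\ge1}\kappa^{-j}=1/(4m)$,

$$|G(y)|\le2r\gamma U+\frac{6n^2\gamma^rU}{4m}+6n^2Lb\le\frac U3+\frac{122}{400}U+\frac U3\le U.\qquad∎$$

### B.3 Proof of Theorem 4.1

**Step 1: the stages fit.** We have $n_1=O_D(m^{1+2/r})$, and so $b(n_1+18n^2L)\le O_D(m^3)\,e^b\,2^L$ for every $L\ge1$. Since $\kappa/2\ge m$, the chosen $L$ is $O_D(1+b/\log m)$. Thus

$$w=O_D\big(m^{D/(D-2)}+mb/\log m\big).$$

For large enough $C_D$, condition (3) gives $b\ge1$ and $w\le\min\{h,W\}/4$. As $h\le2H/K$, we get $(K+1)w\le H$.

Define $P$ on $\{\pm1\}^H$ by generating stages $y^0,\dots,y^K$ and then padding with uniform bits. Stage $0$ has input $0$, and stage $j\ge1$ has input $G(y^{j-1})$. Each logit depends on at most the preceding $2w\le W$ bits. By Lemma 4.3, $P\in\mathcal P(D,W)$.

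**Step 2: telescoping.** For $0\le j\le K$, let

$$\rho_j(y)=G(y^j)-2rU(j+1)+\sum_{i=j+1}^K\log P\big(y^i\,\big|\,G(y^{i-1})\big)-\big(H-(K+1)w\big)\log2.$$

This depends only on $y^j,\dots,y^K$. If stages $0,\dots,j$ are typical, then by induction all their inputs lie in $[-U,U]$. Summing (4) over these stages gives

$$|\log P(y)-\rho_j(y)|\le(K+1)e^{-b}+He^{-2b}\le\eta.\tag{8}$$

**Step 3: the rewards.** For the noisy oracle, take $R=P$ and $f_j=\rho_j$.

For the deterministic oracle, let $J(y)$ be the largest $j$ such that stages $0,\dots,j$ are typical, and put $\log R(y)=\rho_{J(y)}(y)$. If stage $0$ is atypical, put $R(y)=P(y)$. By (8), $R$ is $\eta$-realizable. Define $f_j(y)=\rho_i(y)$, where $i\ge j$ is the largest index such that stages $j+1,\dots,i$ are typical.

In both cases, $f_j$ depends only on $y^j,\dots,y^K$. Whenever stages $0,\dots,j$ are typical, $f_j(y)$ equals $\log R(y)$ in the deterministic case and is within $\eta$ of it in the noisy case.

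Draw $v$ uniformly from $\{\pm1\}^H$ and set $R_v(x)=R(v\odot x)$, where $\odot$ is the coordinatewise product. The class $\mathcal P(D,W)$ is invariant under sign flips, so $R_v$ is admissible. Write $\pi_v$ for its target and $v^j$ for the part of $v$ in stage $j$.

**Step 4: one stage per round.** Consider an ideal experiment in which a query $x$ of round $k$ is answered with $f_{K+1-k}(v\odot x)$, plus Gaussian noise in the noisy case. By induction, the transcript before round $k$ depends on $v$ only through the $v^j$ with $j>K+1-k$. The queries of round $k$ are therefore independent of $v^0,\dots,v^{K+1-k}$. Given that transcript and those queries, stages $0,\dots,K+1-k$ of $v\odot x$ are uniform for each query $x$.

By Hoeffding's inequality, a uniform averaging block has $|\xi|>\gamma$ with probability at most $2e^{-n_1\gamma^2/2}\le2e^{-m}$. A uniform feedback block is unbalanced with probability at most $2e^{-(4m)^2/(16m)}=2e^{-m}$. There are at most $H$ blocks. Hence, except with probability $2HNe^{-m}$, every query of every round $k$ is typical in stages $0,\dots,K+1-k$.

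Couple the real and ideal experiments with the same $v$ and the same internal randomness. On such typical queries the deterministic answers coincide. The noisy answers are unit-variance Gaussians whose means differ by at most $\eta$, so they can be coupled to differ with probability at most $\eta$. The two outputs thus differ with probability at most $q$, where $q=2HNe^{-m}$ in the deterministic case and $q=2HNe^{-m}+N\eta$ in the noisy case.

**Step 5: the output misses the target.** Let $E_v$ be the set of strings whose first $n_1$ bits agree with $v$. The ideal output is independent of $v^0$, so it gives $E_v$ expected mass $2^{-n_1}\le e^{-m}$. In the real experiment, therefore,

$$\mathbb E\,\hat p(E_v)\le e^{-m}+q.$$

Let $E$ be the event that the first $n_1$ bits of $y$ are all $+1$. Under $P$ these bits have logit $2U/n_1\ge2b$, so $P(E^c)\le He^{-4b}$. On $E$, stage $0$ is atypical and $R=P$. Everywhere, $R\le e^\eta P$. Hence

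$$\pi_v(E_v^c)\le\frac{e^\eta P(E^c)}{P(E)+e^\eta P(E^c)}\le e^\eta He^{-4b}\le\eta.$$

Since $\mathrm{TV}(\hat p,\pi_v)\ge\pi_v(E_v)-\hat p(E_v)$, the expected error averaged over $v$ is at least $1-\eta-e^{-m}-q$. Some $v$ attains this bound.

**The affine case.** For $K=1$, take $\gamma=1/2$ and $n_1=8m$, and define $L$ and $U$ as before. Let stage $0$ be a single averaging block with input $0$. Its weight is $u-2U$, where $u=2U\xi_1$ is affine and $|u|\le U$ on typical blocks.

Let stage $1$ consist only of the $L$ feedback blocks, with $u$ in place of $u_r$ and $1$ in place of $\gamma^r$. All logits are affine, and the total length is $O(m+mb/\log m)$. By (7), when both stages are typical, $\log P$ is within $\eta$ of a function $\rho_1$ of stage $1$ alone. Steps 3–5 now apply with this $\rho_1$ and with $\rho_0=\log P$. ∎

### B.4 Proof of Corollary 4.4

Use the affine construction with $m=\lfloor c'\sqrt{H\log H}\rfloor$ and $\eta=e^{-m}$. It fits in $H$ bits for small $c'$ and large $H$. By averaging over $v$, we can fix $v$ such that $v\odot x$ has an atypical stage with $p_E$-probability at most $2He^{-m}$.

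Obtain $v'$ by negating $v^0$, and put $p(x)=P(v\odot x)$ and $p'(x)=P(v'\odot x)$. The sets $E_v$ and $E_{v'}$ are disjoint, so $\mathrm{TV}(p,p')\ge1-2\eta$.

The same strings are typical for $v$ and $v'$, and on them $|\log(p'/p)|\le2\eta$. All logits are polynomially bounded in $H$, so $|\log(p'/p)|\le H^{O(1)}$ everywhere. The TB loss is thus at most $4\eta^2+H^{O(1)}e^{-m}$.

On a batch of typical strings, the renormalized distributions are within $4\eta$ in TV. So the FCS is at most $4\eta+2BHe^{-m}$. Take $c=c'/2$. ∎

### B.5 Proof of Theorem 5.1

**Cost.** There are $\lceil H/h\rceil\le K$ rounds. Each depth has at most $2d$ probes, each probe has at most $A^{m-1}$ frontier paths, and each anchor needs at most $dH+1$ queries. The total is at most $N_0$.

**Notation.** Let $(\theta,Z)$ satisfy (1). For a path $\omega$ from $s_o$, put $V(\omega)=\log Z+\log p_\theta(\omega)$. Then $|Y(\tau)-V(\tau)|\le\eta$ for each queried $\tau$. The value $V$ of a probe is the log-sum-exp of $V$ over its frontier, and

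$$V(\omega s')-V(\omega s'')=\langle\theta_t,\phi(s,s')-\phi(s,s'')\rangle.\tag{9}$$

Let $\Delta_t=\max_{\psi\in\Psi_t}|\langle\theta_t-\hat\theta_t,\psi\rangle|$, with $\Delta_t=0$ if $\Psi_t$ is empty. For $s$ of depth $t$, the function $f(s')=\langle\theta_t-\hat\theta_t,\phi(s,s')\rangle$ takes values in an interval of length $\Delta_t$, and

$$\log p_\theta(s'|s)-\log p_{\hat\theta}(s'|s)=f(s')-\log\mathbb E\,e^f,\tag{10}$$

where the expectation is under $p_{\hat\theta}(\cdot|s)$. So (10) has magnitude at most $\Delta_t$. By Hoeffding's lemma, it also differs from $f(s')-\mathbb Ef$ by at most $\Delta_t^2/8$.

We show by induction over rounds that $\Delta_t\le\delta:=2\Gamma\eta$ for all $t$. Assume this for $t\ge t^\star$, which is vacuous in the first round.

**Anchors.** Along a continuation $\sigma$ from a state $s$ of depth $t^\star$, the terms $f(s')-\mathbb Ef$ sum to $\langle g(\sigma),\theta-\hat\theta\rangle$. Therefore

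$$\big|\log p_\theta(\sigma|s)-\log p_{\hat\theta}(\sigma|s)-\langle g(\sigma),\theta-\hat\theta\rangle\big|\le H\delta^2/8.$$

We have $V(\omega''\sigma)=V(\omega'')+\log p_\theta(\sigma|s)$, and (5) cancels the linear term. Every anchor thus satisfies

$$|\hat V(\omega'')-V(\omega'')|\le\eta+H\delta^2/8=\eta+\varepsilon\eta/4\le2\eta.$$

**Within a round.** A frontier path of a probe for $t$ is joined to its anchor by transitions at depths in $[t+m,t^\star)$, whose parameters have already been chosen. By (10), its estimate has error at most

$$2\eta+\sum_{t+m\le i<t^\star}\Delta_i.$$

Log-sum-exp is $1$-Lipschitz in the maximum norm, so the same bound holds for the probe. By Cramer's rule and the maximality of the volume, every $\psi\in\Psi_t$ is a combination of at most $d$ basis vectors with coefficients in $[-1,1]$. Together with (9), this gives

$$\Delta_t\le2d\Big(2\eta+\sum_{t+m\le i<t^\star}\Delta_i\Big).\tag{11}$$

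We claim that $\Delta_t\le2\eta(4dh)^j$, where $j=\lceil(t^\star-t)/m\rceil$. For $j=1$, the sum in (11) is empty. For $j>1$, it has at most $h$ terms, each at most $2\eta(4dh)^{j-1}$ by induction on $j$. The claim follows from $2d\big(1+h(4dh)^{j-1}\big)\le(4dh)^j$. Since $j\le\lceil h/m\rceil$, we obtain $\Delta_t\le\delta$, which completes the induction over rounds.

**Accuracy.** By (1) and (10), every complete trajectory satisfies

$$\left|\log\frac{R(x)p_B(\tau|x)}{Zp_{\hat\theta}(\tau)}\right|\le\eta+H\delta\le3H\Gamma\eta.$$

Summing over the trajectories that end at $x$ shows that $R(x)$ and $Z\hat p(x)$ agree within a factor $e^{3H\Gamma\eta}$. After normalization,

$$|\log\hat p(x)-\log\pi(x)|\le6H\Gamma\eta=3\varepsilon/\Gamma\le\varepsilon.$$

**Noise.** The argument uses the answers only through $|Y(\tau)-V(\tau)|\le\eta$. With the stated number of repetitions, each averaged answer violates this with conditional probability at most $\varepsilon/N_0$. A union bound completes the proof. ∎

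### B.6 Proof of Theorem 3.1

**Upper bound.** Apply Theorem 5.1 with $\varepsilon=1/8$ and $m=\lceil\sqrt{h\log(4dh)}\rceil$. The expected TV error is at most $1/4$. Both $\log N_0$ and $\log(1/\eta)$ are $O\big(\sqrt{h\log(4dh)}+\log(2dH)\big)$. Since $h\le W$, we have $\log(4dh)=O_D(\log(2W))$. This gives the right side of (2).

**Lower bound.** Let $m=\lfloor c\sqrt{h\log h}\rfloor$ with $c\le1$. If $m<\max\{2,\log(2H)\}$, the left side of (2) is negative and there is nothing to prove.

Otherwise, put $\eta=e^{-m}$, so that $\log(2H/\eta)\le2m$. As $D/(D-2)\le5/3$, the right side of (3) is $O_D(m^2/\log m)$. We have $m^2/\log m\le4c^2h$ if $m\ge h^{1/4}$, and $m^2/\log m\le2ch$ otherwise. So (3) holds for small $c$.

Theorem 4.1 then bounds the worst-case error below by $1-5HNe^{-m}$. Hence $N_K\ge3e^m/(20H)$, which gives the left side of (2).

**Consequences.** Item 1 follows from (2), since $h\ge H^\alpha$. For sufficiency in items 2 and 3, take $h\asymp\log H$ and $h\asymp\log^2H/\log\log H$, respectively.

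For necessity, fix a budget $H^a$ and choose $K_0$ with $\lceil H/K_0\rceil\sim M\log^2H/\log\log H$. This quantity is at most $W$ for large $H$. If the constant $M$ is large enough in terms of $a$, then (2) gives $N_{K_0}>H^a$. Since $N_K$ is non-increasing in $K$, the budget forces $K>K_0$. ∎

### B.7 Proof of Theorem 3.2

Write $\beta=\log(1/\eta)$. The hypotheses give $\log h=\Theta(\log H)$, and both $\beta$ and $h/\beta$ are at least $H^{\alpha^2}$.

**Upper bound.** Take $\varepsilon=1/4$ and $m=\lceil Ch\log H/\beta\rceil$ in Theorem 5.1. For large $C$ and $H$,

$$\log(8H\Gamma^2)\le\log(8H)+2(h/m+1)\log(4dh)\le\beta.$$

The algorithm therefore tolerates misspecification $\eta$, and $\log N_0=O(m+\log H)=O(h\log H/\beta)$.

**Lower bound.** Take $m=\lfloor ch\log h/\beta\rfloor$ with $c\le1$. For large $H$, we have $h^\alpha\le m\le h^{1-\alpha}\log h$ and $\log(2H/\eta)\le2\beta$. Since $\alpha D>2$, the first term in the parentheses of (3) is $o(h)$. The second is at most $2ch/\alpha$. So (3) holds for small $c$.

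Theorem 4.1 gives $N_{K,\eta}\ge e^m/(6H)$, and hence $\log N_{K,\eta}=\Omega(h\log H/\beta)$. Finally, $Kh=\Theta(H)$. ∎
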